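\documentclass[11pt]{article}
\usepackage[a4paper, total={17cm, 25cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{cond}[theorem]{Condition}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\rc}{r_{\mathrm{conv}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\osc}{osc}

\title{Convergence Rate of Running-Sum Ratio Consensus\\ on Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order, the almost sure convergence rate of asynchronous push-sum with running sums on regular networks whose degree grows faster than the logarithm of their size and whose normalized second singular value tends to zero. Each step uses one uniformly chosen link, and packets are dropped independently with a fixed probability in $(0,1)$. For almost every packet size, and for every rational one not of the form $1/k$, the rate multiplied by the number of links tends to an explicit function of the packet size and the drop rate. For almost every packet size, no out-regular network of such degree is asymptotically faster on this scale.
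\end{abstract}

\section{Introduction}\label{sec:intro}

Push-sum, or ratio consensus, computes an average over a directed network by circulating values and weights \cite{KDG,BBTTV}. A lost packet breaks the conservation law on which it rests. The running sums of Hadjicostis et al.\ \cite{HVD} repair this: the sender reports the total it has sent so far, so whatever is lost arrives with the next packet that gets through.

Gerencsér and Gerencsér \cite{GG} identified the almost sure rate of ratio consensus as the gap between two Lyapunov exponents. Gerencsér and Szemerédi \cite{GS} extended this to column-allowable matrices, and hence to running sums. They also plotted the gap against the packet size and the drop rate for a network of $30$ nodes and out-degree $10$. We ask whether such surfaces have a limit when the network and its degree grow, and which networks make the limit largest.

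We answer both questions for out-regular networks of superlogarithmic degree and almost every packet size. The mechanism is simple. A dropped packet waits until its own link delivers again. It is then cut into pieces, and each piece runs through the network until it is dropped in turn. The error therefore evolves like a fragmentation process with random signs.

The earlier computable bounds on the rate, due to Iutzeler et al.\ \cite{ICH}, Gerencsér \cite{G}, and Gerencsér and Kornyik \cite{GK}, concern allowable matrices and come from second moments. For small drop rates that method cannot reach our limit (Remark \ref{rem:compare}). The form of our answer, an optimization over moments of order at most two, is familiar elsewhere. It occurs for sparse random matrices and for polymers with signed weights \cite{CD,DES}, and a related spectral function governs kinetic equations of Maxwell type \cite{BCG}. From that literature we borrow fractional moments and the use of characteristic functions. The additional difficulty here is that our matrices are singular, and time tends to infinity before the size of the network does. A very rare cancellation can then change the exponent completely, as is known for $2\times2$ matrices \cite{DDGK}. We exclude this by an arithmetic argument.

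The rest of Section \ref{sec:intro} fixes the model and states the results. Section \ref{sec:notes} introduces the transposed process and the fragmentation. Section \ref{sec:lower} bounds the rate from below, and Section \ref{sec:sharp} bounds it from above. Section \ref{sec:shape} describes the limiting surface, and Section \ref{sec:concl} lists what remains open.

\subsection{Push-sum with running sums}

Let $G(V,E)$ be a strongly connected directed graph on $p$ nodes, without loops or parallel edges, in which every node has out-degree $d$. The augmented network has node set $V\cup E$, where an edge stands for the buffer on that link. Fix a packet size $s\in(0,1)$ and a drop rate $r\in(0,1)$, and put
\[
q=1-s,\qquad \rho=1-r .
\]
In each step, independently of the past, a uniformly chosen edge $e=(u,v)$ \emph{fires}. The node $u$ moves the fraction $s$ of its value and weight into the buffer $e$. With probability $r$ the firing is \emph{dropped} and nothing else happens. Otherwise it is \emph{delivered}, and the whole content of $e$ moves to $v$. This is the usual one-link asynchronous schedule; the schedule behind the plot in \cite{GS} is not specified there.

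The steps are given by i.i.d.\ column stochastic matrices $A_n$. We write $M_n=A_n\cdots A_1$, and $0=\lambda_1\ge\lambda_2$ for the top two Lyapunov exponents. By \cite[Theorems 1.10 and 1.11]{GS}, the convergence rate of the ratios is $\rc=\lambda_1-\lambda_2$. We study the normalized rate
\[
\gamma=|E|\,\rc\in[0,\infty].
\]

\subsection{Conditions}

All limits are taken along a sequence of graphs as above with $p\to\infty$, while $s$ and $r$ stay fixed.

\begin{cond}\label{cond:deg}
The out-degree satisfies $d/\log p\to\infty$.
\end{cond}

\begin{cond}\label{cond:exp}
All in-degrees equal $d$, and $\sigma\to0$. Here $\Pi$ is the adjacency matrix divided by $d$, and $\sigma$ is its $\ell^2$ norm on vectors with zero sum.
\end{cond}

Complete graphs satisfy both conditions, and so do non-bipartite Ramanujan graphs of superlogarithmic degree.

\begin{cond}\label{cond:s}
The number $1/s$ is not an algebraic integer. Moreover, there is a constant $C$ with the following property. If $D\ge2$, and $f$ is an integer polynomial of degree at most $D$ with coefficients of modulus at most $e^D$, then $f(s)=0$ or $|f(s)|\ge\exp(-D^C)$.
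\end{cond}

The second requirement holds for every algebraic $s$ by Liouville's inequality. In particular, Condition \ref{cond:s} holds for every rational $s$ not of the form $1/k$. It also holds for almost every $s$. Indeed, $0<|f(s)|<\exp(-D^4)$ puts $s$ within $\exp(-D^3)$ of a root of $f$. For each $D$ there are $\exp(O(D^2))$ such roots, so the Borel--Cantelli lemma applies.

\subsection{Main theorems}

Define
\[
\psi(\theta)=(1-r)\,\frac{1-q^\theta-s^\theta}{1-q^\theta-(1-r)s^\theta},
\qquad
\kappa=\kappa(s,r)=\max_{1\le\theta\le2}\frac{\psi(\theta)}{\theta}.
\]

\begin{theorem}\label{thm:main}
Under Conditions \ref{cond:deg}, \ref{cond:exp} and \ref{cond:s}, we have $\lim |E|\,\rc=\kappa(s,r)$.
\end{theorem}

One of the two inequalities needs no assumption on the packet size.

\begin{theorem}\label{thm:lower}
Under Conditions \ref{cond:deg} and \ref{cond:exp}, we have $\liminf |E|\,\rc\ge\kappa(s,r)$.
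\end{theorem}

The other needs no expansion, at least for almost every packet size.

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{cond:deg} and \ref{cond:s}, and let $s$ be transcendental. Then $\limsup |E|\,\rc\le\kappa(s,r)$.
\end{theorem}

Some restriction on $s$ is necessary in Theorems \ref{thm:main} and \ref{thm:upper}, see Remark \ref{rem:half}. The last theorem describes the limit.

\begin{theorem}\label{thm:shape}
The function $\kappa$ is continuous on $(0,1)^2$ and strictly decreasing in each variable. It tends to $1-r$ as $s\to0$, and to $1$ as $r\to0$. The maximum defining it is attained at $\theta=2$ if and only if
\[
r\ge r_c(s):=\frac{2q^2}{s(2-s)\log(1/s)+q^2\log(1/q)-sq}.
\]
\end{theorem}

\section{Notes on the transposed process}\label{sec:notes}

\subsection{The exponent}

We pass to continuous time, with every edge firing at the points of an independent Poisson process of rate $1$. We also transpose the matrices. A firing of $e=(u,v)$ then acts on a vector $g\in\mathbb R^{V\cup E}$ as follows:
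\begin{equation}\label{eq:rule}
\text{if it is delivered, first set } g_e\leftarrow g_v;\qquad
\text{in both cases, then set } g_u\leftarrow qg_u+sg_e .
\end{equation}
Write $g(t)=P_tg$ for the vector at time $t$, and $\1_x$ for the unit vector at $x\in V\cup E$. We denote the tail of an edge $e$ by $e^-$. The matrix $P_t$ is row stochastic, so $\osc g(t)=\max_xg_x(t)-\min_xg_x(t)$ is nonincreasing. Let $\|P\|$ be the operator norm induced by $\osc$ on vectors modulo constants.

For a column stochastic $M$, the norm $\|M^\top\|$ is the $\ell^1$ norm of $M$ on zero-sum vectors. It is comparable to the second singular value of $M$, with constants depending only on the dimension. One direction is the min-max principle. For the other, contract $Mx\wedge Mz$ with the all-ones vector, where $x$ is a probability vector and $z$ has zero sum. Since reversing the order of i.i.d.\ factors preserves the law of their product,
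\begin{equation}\label{eq:gamma}
\gamma=-\lim_{t\to\infty}\frac1t\,\bbE\log\|P_t\|.
\end{equation}

\subsection{A fragmentation process}

\begin{defi}
A \emph{cascade} of length $K\in(0,\infty]$ from $(v,w)$ starts with one \emph{active} particle of weight $w$ on the node $v$. Active particles ring independently at rate $1$. When a particle of weight $w'$ on a node $y$ rings, it picks a uniform outgoing edge $(y,y')$, its own weight becomes $qw'$, and it creates a particle of weight $sw'$. With probability $r$ the new particle is \emph{passive} and sits on the edge $(y,y')$. Otherwise it is active and sits on $y'$. The \emph{output} consists of the passive particles created before time $K$.

The process $Z_t$ starts with one passive particle of weight $1$. A particle of weight $w$ on an edge $(y,y')$ waits an exponential time of rate $\rho$. It is then instantly replaced by the output of an independent cascade from $(y',w)$.
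\end{defi}

We call the genealogy together with the weights the \emph{shape}. It is independent of the choices of edges, and its law does not depend on $G$. For finite $K$ the number of rings in a cascade is dominated by a Yule process, so the shape up to time $t$ is almost surely finite. As $K$ increases, the population $Z_t$ increases to the one for $K=\infty$.

Let $\theta\ge1$ and $b=1-q^\theta-\rho s^\theta>0$. At time $t$ of a cascade from weight $1$, the expected sum of $w^\theta$ over the active particles is $e^{-bt}$. The same sum over the output therefore has mean $\varphi(\theta)(1-e^{-bK})$, where $\varphi(\theta)=rs^\theta/b$. Note that $\psi=\rho(1-\varphi)$. Summing over generations gives
\begin{equation}\label{eq:moment}
\bbE\sum_{(e,w)\in Z_t}w^\theta=\exp\bigl(-t\psi(\theta)-t\rho\varphi(\theta)e^{-bK}\bigr).
\end{equation}
Being a mixture of the functions $w^\theta$ with $0<w<1$, the function $\varphi$ is strictly convex and decreasing. Thus $\psi$ is strictly concave and increasing, with $\psi(1)=0$. It follows that $\psi(\theta)/\theta$ has a unique maximizer $\theta_0$ in $[1,2]$, that $\theta_0>1$, and that $\theta\psi'(\theta)>\psi(\theta)$ for $1\le\theta<\theta_0$.

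\begin{lemma}\label{lem:brw}
For every $\kappa'>\kappa$ and $A>1$ there are finite $K$ and $T$ such that
\[
\bbP\Bigl(\sum_{(e,w)\in Z_T}\min\{1,e^{2\kappa'T}w^2\}>A\Bigr)>1-\frac1A .
\]
\end{lemma}

\begin{proof}
By monotone convergence it is enough to treat $K=\infty$. We let $T\to\infty$ through the integers. Take $\theta\in(1,\theta_0)$ and put $I=\theta\psi'(\theta)-\psi(\theta)>0$. Biggins' theorem \cite{B,L} states that the martingale $W_T=e^{\psi(\theta)T}\sum_{Z_T}w^\theta$ has a limit of mean one if $I>0$ and $\bbE W_1\log^+W_1<\infty$. Here $W_1$ is bounded. The population never dies out, so the limit is almost surely positive.

Fix $\eps>0$. Apply \eqref{eq:moment} with exponents slightly above and slightly below $\theta$. This shows that the particles with $|\log w+\psi'(\theta)T|>\eps T$ contribute $o(1)$ to $\bbE W_T$. Hence, with probability tending to one, there are at least $e^{(I-3\eps)T}$ other particles. The sum in the lemma is then at least
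\[
\min\bigl\{e^{(I-3\eps)T},\ e^{(I-2\psi'(\theta)+2\kappa'-5\eps)T}\bigr\}.
\]
Either $\theta_0=2$ or $\psi'(\theta_0)=\kappa$. In both cases $I-2\psi'(\theta)\to-2\kappa$ as $\theta\uparrow\theta_0$. So both exponents are positive if $\theta$ is close to $\theta_0$ and $\eps$ is small.
\end{proof}

\subsection{Backward exploration}\label{subsec:explore}

Let $K$ be finite and put $\delta=K/d$. To express $g_v(\tau-)$ in terms of $g(\tau-\delta)$, place an active particle of weight $1$ on $v$ and run time backwards from $\tau$ to $\tau-\delta$. A particle on $y$ rings at each firing of an outgoing edge of $y$ and picks that edge. The particle it creates is passive if the firing was dropped, and active if it was delivered.

We keep a list of \emph{visited} nodes. Initially it contains $v$ and possibly some other nodes, and the head of each picked edge is added to it. A ring whose head is already on the list is a \emph{collision}. Until the first collision, different active particles read the firings of different nodes. So, after time is multiplied by $d$, the exploration is a cascade of length $K$. If no collision occurs, then \eqref{eq:rule} gives
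\begin{equation}\label{eq:explore}
g_v(\tau-)=\sum_{(e,w)\text{ passive}}w\,g_e(\tau-\delta)+\sum_{(y,w)\text{ active}}w\,g_y(\tau-\delta).
\end{equation}
Here we used that a second firing of a picked edge within the window would be a collision.

\section{Lower bound on the convergence rate}\label{sec:lower}

In this section we assume Conditions \ref{cond:deg} and \ref{cond:exp}. We fix $\theta\in(1,2]$ and $T>0$, and put $\eta=e^{-\psi(\theta)T}$. Constants $C$ depend only on $s$ and $r$. If $\mu$ is the mean of $g$ over $E$, let
\[
a(g)=\sum_{e\in E}|g_e-\mu|^\theta,\qquad b(g)=\sum_{u\in V}|g_u-\mu|^\theta .
\]

\begin{lemma}\label{lem:frac}
Uniformly in $g$,
\[
\bbE\,a(P_Tg)\le(C\eta+o(1))\,a(g)+C\,b(g),\qquad \bbE\,b(P_Tg)\le o(1)\,\bigl(a(g)+b(g)\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $\mu=0$.

\emph{The mean matrix.} By \eqref{eq:rule}, $\bbE P_t$ is the transition matrix of a Markov chain. For each edge $e=(u,v)$, this chain jumps from $u$ to $e$ at rate $rs$, from $u$ to $v$ at rate $\rho s$, and from $e$ to $v$ at rate $\rho$. The measure with $\pi(e)=1$ and $\pi(u)=\rho/(rs)$ is invariant. Hence
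\begin{equation}\label{eq:flow}
\sum_{e\in E}\bbE P_T(e,x)\le\pi(x)\qquad\text{for all } x\in V\cup E.
\end{equation}
Started from the counting measure on $V$, the chain has the same mass $\alpha(t)$ on every node and mass $(1-\alpha(t))/d$ on every edge, where $\alpha'=-drs\alpha+\rho(1-\alpha)$. Both masses are $O(1/d)$ at time $T$. By Jensen's inequality,
\begin{equation}\label{eq:nodes}
\bbE\sum_{u\in V}|(P_Tg)_u|^\theta\le O(1/d)\,\bigl(a(g)+b(g)\bigr).
\end{equation}

\emph{The main part of $P_T$.} By \eqref{eq:moment} we can fix a finite $K$ with $\bbE\sum_{Z_T}w>1-\eta$. We trace $g_e(T)$ backwards, starting with a passive particle of weight $1$ on $e$ at time $T$. A passive particle on $(y,y')$ at time $t$ looks for the last delivery on its edge before $t$. If there is none, it is a \emph{leaf}. If the delivery is at a time $\tau\ge\delta$, we explore $g_{y'}(\tau-)$ as in Subsection \ref{subsec:explore}, starting from the weight of the particle. We then continue with the resulting passive particles at time $\tau-\delta$. If $\tau<\delta$, the particle is discarded. One list of visited nodes is kept throughout, starting with the two ends of $e$.

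If no collision occurs, let $Q(e,x)$ be the weight of the leaf on $x$, or $0$ if there is none. If a collision occurs, let $Q(e,\cdot)=0$. We have only omitted nonnegative coefficients, so $0\le Q(e,x)\le P_T(e,x)$.

Until the first collision the exploration reads disjoint parts of the Poisson processes. It can therefore be coupled with the version of $Z$ in which each cascade takes time $\delta$. As $d\to\infty$, the shape of that version at time $T$ converges in total variation to the shape of $Z_T$.

The shape defines an oriented tree $\cT$, consisting of the initial edge and one new edge and vertex for each ring. If $e$ is uniform in $E$, the choices of edges give a uniformly random homomorphism $\cT\to G$. There is no collision exactly when it is injective. As $G$ is regular, the homomorphism can be generated from a uniform image of any given edge of $\cT$, by attaching uniform in- and out-neighbours. Conditionally on that image, it is injective with probability at least $1-|\cT|^2/d$, where $|\cT|$ counts vertices. Applying this to each leaf, we get for large $p$ and all $e'\in E$
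\begin{equation}\label{eq:good}
\sum_{e\in E}\bbE Q(e,e')\ge\bbE\Bigl[\bigl(1-|\cT|^2/d\bigr)_+\sum_{\text{leaves}}w\Bigr]\ge1-\eta .
\end{equation}
The rows of $P_T-Q$ indexed by $E$ are nonnegative and have sums at most $1$. Jensen's inequality, \eqref{eq:flow} and \eqref{eq:good} now give
\begin{equation}\label{eq:rest}
\bbE\sum_{e\in E}|((P_T-Q)g)_e|^\theta\le\eta\,a(g)+C\,b(g).
\end{equation}

\emph{Cancellation in the main part.} By the coupling, $\bbE\sum_e|(Qg)_e|^\theta\le|E|\,\bbE|S|^\theta$, where $S=\sum_{\text{leaves }(e,w)}wg_e$ is computed with the random homomorphism, injective or not. We condition on the shape and identify vertices of $\cT$ with their images.

Let $\bar g(u)$ be the mean of $g$ over the outgoing edges of $u$. Let $w_y$ be the total weight of the leaves whose tail is the vertex $y$ of $\cT$. Put $m_y=(\Pi\bar g)(y')$ if $y$ has parent $y'$, and $m_y=0$ at the root. Then
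\[
S=\sum_{\text{leaves }(e,w)}w\bigl(g_e-\bar g(e^-)\bigr)+\sum_yw_y\bigl(\bar g(y)-m_y\bigr)+\sum_yw_ym_y .
\]
When the images are revealed from the root outwards, the first two sums are sums of martingale differences. For such sums the von Bahr--Esseen inequality \cite{BE} states that $\bbE|\sum D_i|^\theta\le2\sum\bbE|D_i|^\theta$. Each bracket has $\theta$th moment at most $4a(g)/|E|$.

Leaves with a common tail come from one active particle, so their weights are distinct terms of a geometric sequence with ratio $q$. Hence $w_y$ is at most $1/s$ times the largest of them, and $\sum_yw_y^\theta\le s^{-2}\sum_{\text{leaves}}w^\theta$.

For the third sum, note that $\sum_yw_y\le1$ and that $\bar g$ has mean zero. By Riesz--Thorin interpolation, $\Pi$ has $\ell^\theta$ norm at most $2\sigma^{2-2/\theta}=o(1)$ on zero-sum vectors. Averaging over the shape and using \eqref{eq:moment}, we obtain
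\begin{equation}\label{eq:mainpart}
\bbE\sum_{e\in E}|(Qg)_e|^\theta\le(C\eta+o(1))\,a(g).
\end{equation}

Finally, every vector $g'$ satisfies $a(g')\le4\sum_e|g'_e|^\theta$ and $b(g')\le2\sum_u|g'_u|^\theta+\frac2d\sum_e|g'_e|^\theta$. The lemma follows from \eqref{eq:nodes}, \eqref{eq:rest} and \eqref{eq:mainpart}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $U=a+b/\eta$. For large $p$, Lemma \ref{lem:frac} gives $\bbE U(P_Tg)\le C\eta\,U(g)$. The function $U^{1/\theta}$ is a norm on vectors modulo constants. So for each large graph, $\bbE\|P_{kT}\|^\theta=O((C\eta)^k)$ as $k\to\infty$. By \eqref{eq:gamma} and Jensen's inequality,
\[
\liminf\gamma\ge\frac{\psi(\theta)}\theta-\frac{\log C}{\theta T}.
\]
Take $\theta=\theta_0$ and let $T\to\infty$.
\end{proof}

\section{The bound is sharp}\label{sec:sharp}

Throughout this section we assume Condition \ref{cond:deg} and fix $\kappa'>\kappa$. We first show that a well spread vector contracts at rate at most $\kappa'$ for a long time. We then show that any vector has a fair chance of doing the same. Finally we bound the contraction that can occur in between.

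\subsection{Spread vectors}

We say that a family of events holds \emph{with overwhelming probability} (w.o.p.) if, for some $c>0$ and all large $p$, each has probability at least $1-e^{-cd}$. The constant $c$ and the threshold for $p$ may depend on fixed parameters such as $K,T,\eps$. They may not depend on the initial vector, the node, the time or the frequency. By Condition \ref{cond:deg}, polynomially many such events hold simultaneously w.o.p. If the family is indexed by a finite measure space, then w.o.p.\ it fails only on an index set of measure at most $\eps$, by Fubini's theorem and Markov's inequality.

For $u\in V$ and $\xi\in\mathbb R$ define
\[
\Phi_u(t,\xi)=\frac1d\sum_{e:\,e^-=u}\exp(i\xi g_e(t)),\qquad
F_u(t,\xi)=\frac1d\sum_{v:\,(u,v)\in E}\exp(i\xi g_v(t)).
\]
With $Z$ started on a uniform outgoing edge of $u$, let
\[
\chi_u(t,\xi)=\bbE\prod_{(e,w)\in Z_t}|\Phi_{e^-}(0,w\xi)| .
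\]

\begin{lemma}\label{lem:char}
Fix finite $K,T$ and $\eps>0$. For $t\le T$ we have $|\Phi_u(t,\xi)|\le\chi_u(t,\xi)+\eps$ w.o.p.
\end{lemma}

\begin{proof}
For functions $f_y(\xi)\in[0,1]$ put $(\cC f)_u(\xi)=\bbE\prod_{(e,w)}f_{e^-}(w\xi)$. The product runs over the output of a cascade from $(v,1)$, where $v$ is a uniform out-neighbour of $u$. Choose $B$ so that a cascade has more than $B$ rings with probability at most $\eps$.

\emph{Step 1: the nodes.} We claim that
\begin{equation}\label{eq:fast}
|F_u(\delta,\xi)|\le(\cC|\Phi(0)|)_u(\xi)+6\eps\qquad\text{w.o.p.}
\end{equation}
Split the out-neighbours of $u$ into a bounded number of groups of almost equal size, each of size at most $\eps d/(B+1)^2$. In a group $v_1,\dots,v_k$, explore $g_{v_1}(\delta),\dots,g_{v_k}(\delta)$ in turn. Use a common list of visited nodes, which initially contains the whole group. Abort an exploration at a collision or at its $(B+1)$st ring.

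An exploration reads no firings that an earlier one has read. The list has at most $k(B+1)$ entries. So, conditionally on the earlier explorations, the $l$th one can be coupled with a full cascade, and it is aborted with probability at most $\eps+kB(B+1)/d\le2\eps$.

Let $X_l=\exp(i\xi g_{v_l}(\delta))$ if the $l$th exploration is not aborted, and $X_l=0$ otherwise. In a full cascade, condition on the shape and on the positions of the active particles. The edges of the passive particles are then independent and uniform among the outgoing edges of their tails. Hence \eqref{eq:explore} gives
\[
\bigl|\bbE[X_l\mid\text{earlier explorations}]\bigr|\le\bbE\prod_{(e,w)}|\Phi_{e^-}(0,w\xi)|+2\eps,
\]
where the cascade starts from $(v_l,1)$. Since $k$ is of order $d$, Azuma's inequality shows that w.o.p.\ at most $3\eps k$ explorations are aborted, and the average of the $X_l$ is within $\eps$ of the average of their conditional means. Summing over the groups proves \eqref{eq:fast}.

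\emph{Step 2: the buffers.} The process $\Phi_u(t,\xi)$ has drift $\rho(F_u-\Phi_u)$. Its jumps have size at most $2/d$ and occur at rate at most $d$. Bernstein's inequality for martingales with bounded jumps gives, w.o.p.,
\begin{equation}\label{eq:slow}
|\Phi_u(t,\xi)|\le e^{-\rho t}|\Phi_u(0,\xi)|+\int_0^t\rho e^{-\rho(t-\tau)}|F_u(\tau,\xi)|\,d\tau+\eps .
\end{equation}

\emph{Step 3: iteration.} Define $\chi^j$ like $\chi$, keeping only the particles with fewer than $j$ cascades in their ancestry. Then $\chi^0=1$ and
\[
\chi^{j+1}(t)=e^{-\rho t}|\Phi(0)|+\int_0^t\rho e^{-\rho(t-\tau)}\,\cC\chi^j(\tau)\,d\tau .
\]
Since the shape is finite, $\chi^j\to\chi$ uniformly in all the data for $t\le T$. It is therefore enough to prove the lemma with $\chi^j$ in place of $\chi$, for every $\eps$. We use induction on $j$, the case $j=0$ being trivial.

The weights in a cascade with at most $B$ rings belong to a fixed finite set $\Lambda$. Given $\tau\le T$, the induction hypothesis shows that w.o.p.\ $|\Phi_y(\tau,w\xi)|\le\chi^j_y(\tau,w\xi)+\eps/B$ for all $y\in V$ and $w\in\Lambda$. On this event $(\cC|\Phi(\tau)|)_u(\xi)\le(\cC\chi^j(\tau))_u(\xi)+2\eps$. By the Markov property and \eqref{eq:fast},
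\[
|F_u(\tau+\delta,\xi)|\le(\cC\chi^j(\tau))_u(\xi)+8\eps\qquad\text{w.o.p.}
\]
So w.o.p.\ this holds for all $\tau\le T$ outside a set of measure $\eps$. Inserting it into \eqref{eq:slow} gives $|\Phi_u(t,\xi)|\le\chi^{j+1}_u(t,\xi)+10\eps+O(\delta)$. As $\eps$ is arbitrary and $\delta\to0$, the induction is complete.
\end{proof}

\begin{defi}
A vector $g$ is \emph{$a$-spread} if, at every node, at least one third of the $d^2$ ordered pairs $(e,e')$ of outgoing edges satisfy $|g_e-g_{e'}|\ge a$.
\end{defi}

\begin{lemma}\label{lem:spread}
There is a $T>0$ such that, if $g$ is $a$-spread, then $P_Tg$ is $ae^{-\kappa'T}$-spread w.o.p.
\end{lemma}

\begin{proof}
By scaling let $a=1$. Take $K$ and $T$ from Lemma \ref{lem:brw}, with $A$ large. Put $R=e^{\kappa'T}$, and let $\xi$ be a centered normal variable of variance $R^2$.

Given $Z_T$, the product $\prod|\Phi_{e^-}(0,w\xi)|^2$ is the characteristic function of a sum $S$ of independent symmetric variables, one for each particle. The variable of a particle of weight $w$ is at least $w$ with probability at least $1/6$.

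Write $\mathcal Q(X,l)=\sup_x\bbP(x\le X\le x+l)$. The Kolmogorov--Rogozin inequality \cite{R} states that, for independent $X_k$ and $0<l_k\le l$,
\[
\mathcal Q\Bigl(\sum X_k,l\Bigr)\le Cl\Bigl(\sum l_k^2\bigl(1-\mathcal Q(X_k,l_k)\bigr)\Bigr)^{-1/2}
\]
with an absolute constant $C$. We apply it with $l=1/R$ and $l_k=\min\{w,1/R\}$, for which $1-\mathcal Q(X_k,l_k)\ge1/6$. On the event of Lemma \ref{lem:brw} this gives
\[
\bbE_\xi\prod|\Phi_{e^-}(0,w\xi)|^2=\bbE\bigl[e^{-R^2S^2/2}\mid Z_T\bigr]\le C\,\mathcal Q(S,1/R)\le CA^{-1/2}.
\]
Hence $\bbE_\xi\chi_u(T,\xi)\le1/A+CA^{-1/4}\le1/9$ if $A$ is large.

By Lemma \ref{lem:char}, w.o.p.\ we have $|\Phi_u(T,\xi)|\le\chi_u(T,\xi)+1/9$ outside a set of $\xi$ of probability $1/9$. Thus w.o.p., for every $u$,
\[
\frac1{d^2}\sum_{e,e'}\exp\Bigl(-\frac{R^2}2\bigl(g_e(T)-g_{e'}(T)\bigr)^2\Bigr)=\bbE_\xi|\Phi_u(T,\xi)|^2\le\frac13 ,
\]
where $e,e'$ run over the outgoing edges of $u$. The proportion of pairs closer than $1/R$ is then at most $\exp(1/2)/3<2/3$.
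\end{proof}

\subsection{Arbitrary initial vectors}

From now on we assume the hypotheses of either Theorem \ref{thm:main} or Theorem \ref{thm:upper}. The \emph{test vectors} are $\1_u$ and $\1_e+s\1_u$, where $u\in V$ and $e^-=u$.

\begin{lemma}\label{lem:test}
There is a constant $C$ such that, for every fixed $A$, all large $p$ and every test vector $g$,
\[
\bbP\bigl(\osc(P_tg)\ge\exp(-\kappa't-p^C)\text{ for all }t\le p^A\bigr)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
We find a deterministic time $L$ at which $P_Lg$ is $\exp(-p^C)$-spread with probability $1-o(1)$. The claim then follows by iterating Lemma \ref{lem:spread}, because an $a$-spread vector has oscillation at least $a$ and the oscillation is nonincreasing.

\emph{Case 1: Condition \ref{cond:exp} holds.} All coordinates stay nonnegative, and a positive node stays positive. If $k$ nodes are positive, then at least $d(1-\sigma)k(p-k)/p$ edges lead to them from the other nodes. A delivery on such an edge creates a new positive node. So all nodes are positive after an expected time $O(\log p/d)=o(1)$.

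Let $L=(\log2)/\rho$. An edge has no delivery before $L$ with probability $1/2$. It has a delivery in $[1/100,L]$ with probability more than $0.49$. Hence, with probability $1-o(1)$, every node has at time $L$ at least $0.45d$ outgoing edges of value zero and at least $0.45d$ of positive value. After $N$ firings every positive value is at least $\min\{s,q\}^{N+1}$, and $N\le p^3$ with probability $1-o(1)$. This proves the claim, as $2\cdot0.45^2>1/3$.

\emph{Case 2: $s$ is transcendental.} We regard the coordinates as integer polynomials in $s$. Let $D(v)$ be the directed distance from $v$ to $u$, increased by $1$ for the second kind of test vector. By induction over the firings, $g_v(t)$ is divisible by $s^{D(v)}$. If $D(v)\ge1$, then $g_f(t)$ is divisible by $s^{D(v)-1}$ for every edge $f$ with tail $v$. Let $c_v(t)$ and $c_f(t)$ be the coefficients of these powers, with $c_f=0$ if $D(v)=0$.

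By \eqref{eq:rule}, a delivery on $f=(v,v')$ sets $c_f$ to $c_{v'}$ if $D(v')=D(v)-1$, and to $0$ otherwise. Every firing of $f$ then adds $c_f$ to $c_v$. So all these coefficients are nonnegative integers, each $c_v$ is nondecreasing, and $c_u\ge1$. Moreover, $c_v$ depends only on the firings out of $v$ and out of nodes with smaller $D$.

Let $L=p^7$. With probability $1-o(1)$, every edge has a delivery in $[L-p,L]$ and in each interval $[kp,(k+1)p)$ with $0\le k<p$. We condition on all deliveries and assume that this happens. For $v\ne u$ fix an edge $f_v$ from $v$ to a node closer to $u$. By induction on the distance, $c_v\ge1$ and $c_{f_v}\ge1$ from time $p^2$ on.

Two distinct edges with a common tail have values $g_v(\tau)$ and $g_{v'}(\tau')$ at time $L$, where $v\ne v'$ are their heads and $\tau,\tau'\ge L-p$. If $D(v)\ne D(v')$, these polynomials differ. Otherwise $v\ne u$, and we condition on everything except the dropped firings of $f_v$ in $[p^2,L-p]$. These firings do not affect $c_{v'}$ or $c_{f_v}$, and each adds at least $1$ to $c_v(\tau)$. Represent them as the first $N'$ terms of an i.i.d.\ uniform sequence, where $N'$ is an independent Poisson variable with mean of order $p^7$. At most one value of $N'$ gives $c_v(\tau)=c_{v'}(\tau')$. So the polynomials agree with probability $O(p^{-7/2})$.

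There are at most $p^3$ pairs. Hence, with probability $1-o(1)$, all their differences are nonzero polynomials and the total number of firings is $N\le2p^9$. The differences have degree at most $N+1$ and coefficients of modulus at most $2\cdot3^N$. By transcendence and Condition \ref{cond:s}, they have modulus at least $\exp(-p^C)$ at $s$.
\end{proof}

\begin{lemma}\label{lem:restart}
There are constants $c_0\in(0,1)$ and $C$ such that, for every fixed $A$, all large $p$, every vector $g$ and every $T\in[1,p^A]$, the event
\[
\cG=\bigl\{\osc g(T)\ge\exp(-\kappa'T-p^C)\,\osc g(1)\bigr\}
\]
has probability at least $c_0$.
\end{lemma}

\begin{proof}
Joining each edge to its two ends makes $V\cup E$ a connected graph of diameter at most $2p$. So for $t\in(0,1)$ we can choose an edge $e(t)=e=(u,v)$, as a function of $x=g(t-)$, with
\[
\max\{|x_e-x_u|,|x_e-x_v|\}\ge\frac{\osc x}{2p}.
\]
Let $\omega$ be the configuration of firings. Let $\omega_t'$ and $\omega_t''$ be obtained by adding a dropped and a delivered firing of $e(t)$ at time $t$, respectively. Immediately after $t$, the three configurations give vectors $x,x',x''$ with
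\[
x'-x=s(x_e-x_u)\1_u,\qquad x''-x'=(x_v-x_e)(\1_e+s\1_u).
\]
One of these is a test vector multiplied by a number of modulus at least $s\osc x/(2p)$.

Apply Lemma \ref{lem:test} to the firings after $t$, and use the triangle inequality. After increasing $C$, we find that with probability at least $1/2$ one of the three vectors at time $T$ has oscillation at least $\exp(-\kappa'T-p^C)\osc x$. All three have oscillation at most $\osc x$ at time $1$. Hence
\[
\bbP(\omega\in\cG)+\bbP(\omega_t'\in\cG)+\bbP(\omega_t''\in\cG)\ge\tfrac12 .
\]

Let $N'$ and $N''$ count the times $t\in(0,1)$ at which $e(t)$ has a dropped or a delivered firing, respectively. Since $e(t)$ is predictable, these are Poisson variables with means $r$ and $\rho$. The Mecke formula gives $r\int_0^1\bbP(\omega_t'\in\cG)\,dt=\bbE[N';\cG]$, and likewise for $N''$. Integrating over $t$ and applying the Cauchy--Schwarz inequality, we get
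\[
\tfrac12\le\bbP(\cG)+\sqrt{2\bbP(\cG)/r}+\sqrt{2\bbP(\cG)/\rho}.\qedhere
\]
\end{proof}

\subsection{No sudden collapse}

Since $1/s$ is not an algebraic integer, the field $\mathbb Q(s)$ has a non-Archimedean absolute value with $|s|_*<1$. If $s$ is algebraic, take a prime at which $1/s$ is not integral. If $s$ is transcendental, use the order of vanishing at $s=0$.

For $g\in\mathbb Q(s)^{V\cup E}$ let $\Delta(g)=\max_{x,y}|g_x-g_y|_*$, and let $\Delta_V(g)$ be the same maximum over nodes only. Call $g$ \emph{safe} if $\Delta_V(g)>|s|_*\Delta(g)$. A firing does not increase $\Delta$, and it changes a node value by at most $|s|_*\Delta$. By the ultrametric inequality, a safe vector therefore stays safe and keeps its value of $\Delta_V$. In particular it never becomes constant. The vector $\1_u$ is safe for $u\in V$.

A \emph{word} is a finite sequence of firings, which we identify with its action \eqref{eq:rule}.

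\begin{lemma}\label{lem:death}
For large $p$, every $g\in\mathbb Q(s)^{V\cup E}$ and every $L\ge1$, the probability that $g$ first becomes constant at the $L$th firing is at most $2\exp(-L/p^6)$.
\end{lemma}

\begin{proof}
Suppose that $g$ is neither constant nor safe, and write $\Delta=\Delta(g)$. Then $\Delta_V(g)<\Delta$, so some edge $e=(u,v)$ has $|g_e-g_u|_*=\Delta$. A dropped firing of $e$ turns $g$ into $g'=g+\alpha\1_u$, where $|\alpha|_*=|s|_*\Delta$.

Let $W$ be a word with a delivery on every edge. While $W$ is applied to $g$ or to $g'$, all node values stay within distance $|s|_*\Delta$ of $g_u$. At the end every edge holds a copy of such a value. Hence $\Delta(Wg)$ and $\Delta(Wg')$ are at most $|s|_*\Delta$. On the other hand, $\Delta_V(Wg'-Wg)=|s|_*\Delta$, because $\1_u$ is safe. So one of $Wg$ and $Wg'$ has $\Delta_V=|s|_*\Delta$, and that vector is safe.

For large $p$, a random word of length $p^3$ has a delivery on every edge with probability at least $1/2$. Therefore $g$ becomes safe within $p^3+1$ firings with probability at least $r/(4|E|)\ge r/(4p^2)$. A vector that first becomes constant at the $L$th firing is neither constant nor safe before that. This has probability at most
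\[
\Bigl(1-\frac r{4p^2}\Bigr)^{\lfloor(L-1)/(p^3+1)\rfloor}\le2\exp(-L/p^6).\qedhere
\]
\end{proof}

Fix a node $u$ and put $h(t)=-\log\osc(P_t\1_u)$. This function is finite and nondecreasing, and $h(0)=0$.

\begin{lemma}\label{lem:collapse}
There is a constant $C$ such that $\sup_{t\ge0}\|h(t+1)-h(t)\|_{L^2}\le p^C$ for large $p$.
\end{lemma}

\begin{proof}
Let $J_n$ be the jump of $h$ at the $n$th firing. We claim that for all $n,L\ge1$
\begin{equation}\label{eq:tail}
\bbP\bigl(J_n>(pL)^C\bigr)\le2p^2\exp(-L/p^6).
\end{equation}
Summing over $L$ then bounds $\sup_n\|J_n\|_{L^2}$ by a power of $p$. The times of the firings are independent of the sequence $(J_n)$, and their number in a unit interval is Poisson with mean at most $p^2$. So the lemma follows by Minkowski's inequality.

Let $\mathcal L$ be the set of functionals $g\mapsto(Wg)_x-(Wg)_y$, where $W$ is a word of length at most $L$. Their entries are integer polynomials in $s$ of degree at most $L$, whose coefficients have total modulus at most $2\cdot3^L$. If $n<L$, the oscillation after $n$ firings is a nonzero value of such a polynomial. In that case $J_n\le(pL)^C$ by Condition \ref{cond:s}.

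Let $n\ge L$, and condition on the vector $g$ after $n-L$ firings. The set $\mathcal L$ spans the functionals that vanish on constants, a space of dimension $k<p^2$. Choose a basis $\ell_1,\dots,\ell_k$ greedily: $\ell_j$ minimizes $|\ell(g)|$ among the $\ell\in\mathcal L$ outside the span of $\ell_1,\dots,\ell_{j-1}$. The numbers $|\ell_j(g)|$ are nondecreasing in $j$.

By Cramer's rule, the coordinates of any $\ell\in\mathcal L$ in this basis are ratios of $k\times k$ minors. By Condition \ref{cond:s}, their moduli sum to at most $H=\exp((pL)^C)$, for a suitable $C$. So if the last nonzero coordinate of $\ell$ is the $j$th one, then
\[
|\ell_j(g)|\le|\ell(g)|\le H\,|\ell_j(g)|.
\]

Choose $z_1,\dots,z_k\in\mathbb Q(s)^{V\cup E}$ dual to the basis, so that the $j$th coordinate of $\ell$ is $\ell(z_j)$. For a word $W$ of length at most $L$, let $j(W)$ be the largest $j$ for which $Wz_j$ is not constant. It exists because $g$ is safe. The last display gives
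\[
|\ell_{j(W)}(g)|\le\osc(Wg)\le H\,|\ell_{j(W)}(g)| .
\]
Thus $J_n>\log H$ is possible only if $j(W)$ changes at the last of the $L$ firings. In that case some $z_j$ first becomes constant at that firing. The vectors $z_j$ are independent of these $L$ firings, so Lemma \ref{lem:death} proves \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:upper}}

\begin{proof}
In view of Theorem \ref{thm:lower}, it remains to show that $\limsup\gamma\le\kappa'$. Let $C$ be large enough for Lemmas \ref{lem:restart} and \ref{lem:collapse}. Put
\[
X(t,T)=\bigl(h(t+T)-h(t)-\kappa'T\bigr)_+,\qquad Y(T)=\sup_{t\ge0}\|X(t,T)\|_{L^2}.
\]
Then $Y(1)\le p^C$. Let $1\le T\le p^A$, where $A$ is fixed below. With $X=X(t,T)$ and $X'=X(t+T,T)$ we have $X(t,2T)\le X+X'$.

Let $\cG$ be the event of Lemma \ref{lem:restart} for the process restarted at time $t+T$. On $\cG$ we have $X'\le p^C+h(t+T+1)-h(t+T)$, so $\|X'\1_{\cG}\|_{L^2}\le2p^C$. The variable $X$ is determined at time $t+T$, so $\bbE[X^2;\cG^c]\le(1-c_0)\bbE X^2$. By the Cauchy--Schwarz inequality,
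\[
\bbE(X+X'\1_{\cG^c})^2\le\beta^2\,Y(T)^2,\qquad\text{where }\beta^2=2+2\sqrt{1-c_0}\in(2,4).
\]
Hence $Y(2T)\le\beta Y(T)+2p^C$. It follows that $Y(2^k)\le6p^C\beta^k$ whenever $2^k\le p^A$.

The constants $\beta<2$ and $C$ do not depend on $A$. We can therefore fix $A$ so large that $T=2^{\lfloor A\log_2p\rfloor}$ satisfies $Y(T)/T\to0$. For every $j\ge1$,
\[
-\bbE\log\|P_{jT}\|\le\bbE h(jT)\le j\bigl(\kappa'T+Y(T)\bigr).
\]
By \eqref{eq:gamma}, $\gamma\le\kappa'+Y(T)/T$. Since $\kappa'>\kappa$ was arbitrary, both theorems follow.
\end{proof}

\begin{remark}\label{rem:half}
For $s=1/2$ the rate on a complete graph is infinite. Suppose that the nodes of a nonempty set $U$ hold the value $a$, and that $v\notin U$ holds $b$. Apply a delivered firing to each edge $(u,v)$ with $u\in U$. Then apply a delivered firing to one edge from $v$ to $U$, and finally a dropped firing to each $(u,v)$. By \eqref{eq:rule}, all of $U\cup\{v\}$ now holds $(a+3b)/4$. Repeating this and then delivering on every edge gives a word that makes every vector constant. This word almost surely occurs.
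\end{remark}

\section{Dependence on the parameters}\label{sec:shape}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
Continuity is clear. For $\theta>1$ put $x=s^\theta/(1-q^\theta)\in(0,1)$. Then
\[
\psi(\theta)=(1-r)\,\frac{1-x}{1-x+rx},
\]
which is strictly decreasing in both $r$ and $x$. The quotient $(1-q^\theta)/s$ decreases in $s$ by concavity, so $x$ strictly increases in $s$. Since $\theta_0>1$, the monotonicity of $\kappa$ follows.

We always have $\kappa\le1-r$. For fixed $\theta>1$, the value $\psi(\theta)$ tends to $1-r$ as $s\to0$, and to $1$ as $r\to0$. Letting $\theta\downarrow1$ gives the two limits.

By concavity, $\theta_0=2$ if and only if $2\psi'(2)\ge\psi(2)$. With $f(\theta)=1-q^\theta-s^\theta$ we have $\psi=\rho f/(f+rs^\theta)$, so the condition reads
\[
2rs^2\bigl(f'(2)-f(2)\log s\bigr)\ge f(2)\bigl(f(2)+rs^2\bigr).
\]
Substituting $f(2)=2sq$ and $f'(2)=-q^2\log q-s^2\log s$ gives $r\ge r_c(s)$. The denominator of $r_c(s)$ is positive because $\log(1/s)>q$.
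\end{proof}

So the limiting surface has the continuity and monotonicity that \cite{GS} conjectures for a fixed network, and it has them on the whole parameter range. The table evaluates the formula at $s=1/2$. By continuity it approximates the limit for nearby packet sizes that satisfy Condition \ref{cond:s}.

\begin{center}
\begin{tabular}{c|ccc}
$r$ & $0.01$ & $0.1$ & $0.5$\\\hline
$\theta_0$ & $1.1$ & $1.3$ & $1.6$\\
$\kappa$ & $0.843$ & $0.570$ & $0.211$\\
$\psi(2)/2$ & $0.493$ & $0.429$ & $0.200$
\end{tabular}
\end{center}

\begin{remark}\label{rem:compare}
Second moments cannot give $\kappa$ for small $r$. With probability $e^{-t}$ a given edge does not fire before time $t$, and then $\|P_t\|=1$. Hence $\bbE\|P_t\|^2\ge e^{-t}$, and the mean-square method of \cite{ICH,G,GK} yields at best $\gamma\ge1/2$. In contrast, $\kappa\to1$ as $r\to0$.
\end{remark}

\begin{remark}
Any fixed drop rate costs a factor of order at least $d$. Without drops and under Condition \ref{cond:exp}, a step multiplies the expected squared norm of a zero-sum vector on $V$ by at most $1-2s(q-\sigma)/p$. The loss-free protocol therefore has $|E|\,\rc\ge s(q-\sigma)d$. Under the hypotheses of Theorem \ref{thm:main}, any $r>0$ brings this quantity below $1$ for large $p$.
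\end{remark}

\section{Conclusion}\label{sec:concl}

On out-regular networks of superlogarithmic degree, and for almost every packet size, running sums converge at rate at most $(\kappa(s,r)+o(1))/|E|$ per step. Regular networks with $\sigma\to0$ attain this value. Among such networks, adding links slows the protocol down, and smaller packets give a higher limiting rate. Our proofs do not cover bounded degrees, drop rates that vanish as the network grows, or the exact limit when $\sigma$ stays away from zero. They also do not decide the conjectures of \cite{GS} for a fixed network.

\end{document}
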